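# Optimal Rates for the G-Allocation in Graphical Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical bilinear bandit, arms of $\mathbb R^d$ are placed on the nodes of a graph and rewards are observed on its $m$ edges. Rizk et al. (2021) showed that $t$ rounds of random sampling approach the G-optimal design with a relative error of order $1/\sqrt t$, and left open how to round the optimal design on a graph. We give two deterministic polynomial-time rounding procedures. The first has error $O(Dd^2/(mt))$ once $mt\gtrsim d^3(d+D)$, where $D$ is the maximum degree. The second has error at most $5d(d+g)/(mt)$ after polynomially many rounds, where $g$ is the greatest common divisor of the degrees. For every graph, every $d\ge2$ and every large $t$, we prove a worst-case lower bound of $d(d+g)/(10mt)$ for all strategies. In particular the star, which has the worst guarantee under random sampling, is asymptotically as favorable as a matching.

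## 1 Introduction

When the antennas of a cellular network or the turbines of a wind farm are tuned jointly, each trial returns one measurement per pair of neighbors. These measurements cannot be planned separately, because an agent presents the same configuration to all its neighbors. Rizk et al. (2021) model this situation with a graph $\mathcal G=(V,E)$ and an unknown matrix $\mathbf M_\star\in\mathbb R^{d\times d}$. In each round, the learner

1. gives every node $i$ a *node-arm* $x^{(i)}$ from a finite set $\mathcal X\subset\mathbb R^d$;
2. receives a noisy value of $x^{(i)\top}\mathbf M_\star x^{(j)}$ on every edge $(i,j)$.

The mean reward is linear in the *edge-arm* $x^{(i)}\otimes x^{(j)}$. After $t$ rounds, the accuracy of least squares is therefore governed by the design matrix $\mathbf A_t$ of the $mt$ edge-arms, through the G-criterion
$$f(\mathbf A_t)=\max_{x,y\in\mathcal X}\,(x\otimes y)^\top\mathbf A_t^{-1}(x\otimes y).$$
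Let $\mathbf A_t^\star$ minimize $f$ over all choices of $mt$ edge-arms, with no graph constraint. The relative error of a strategy is
$$\alpha=f(\mathbf A_t)/f(\mathbf A_t^\star)-1 .$$

The main theorem of Rizk et al. (2021, Theorem 5.2) concerns independent sampling of the node-arms. It states that for $t\ge t_0=2Ld^2\log(2d^2/\delta)/\nu_{\min}$, with probability $1-\delta$,
$$\alpha\le\frac{Ld^2}{m\nu_{\min}^2}\sqrt{\frac{2v}{t}\log\frac{2d^2}{\delta}}+o\Big(\frac1{\sqrt t}\Big).\tag{1}$$
Here $L$ is the largest squared norm of an edge-arm, $\nu_{\min}$ is the least eigenvalue of the uniform design on the edge-arms, and $v=\|\mathbb E(\mathbf A_1-\mathbb E\mathbf A_1)^2\|$.

How small can $\alpha$ be made, and which property of the graph determines the answer? We show that the optimal worst-case rate is
$$\alpha\asymp\frac{d(d+g)}{mt},\qquad g=\text{the gcd of the degrees},$$
with absolute constants. Section 4 gives the lower bound. Section 5 gives two algorithms, one for short horizons and one attaining the optimal rate. Their guarantees involve no logarithm, failure probability or conditioning parameter. Section 6 compares the rates on four families of graphs. Complete proofs are in the appendices.

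## 2 Related Work

**Graphical and bilinear bandits.** The closest work is Rizk et al. (2021). They show that the product of two optimal node designs is an optimal edge design, and ask how rounded counts could be placed on a graph. Rizk et al. (2022) treat regret in the same model. Jun et al. (2019) and Mukherjee et al. (2023) study bilinear bandits without a graph. We know of no earlier improvement of (1).

**Rounding in linear bandits.** Soare et al. (2014) and Fiez et al. (2019) use rounding procedures for freely chosen design points (Pukelsheim, 2006; Allen-Zhu et al., 2021). One could treat a whole joint arm as a design point and round a mixture of $O(d^4)$ of them. This gives $\alpha=O(d^4/t)$, which does not improve with $m$.

**Local search for optimal design.** Our algorithms build on the exchange method of Fedorov (1972). Averaging the local optimality conditions over a family of exchanges is the technique of Madan et al. (2019); see also Lau and Zhou (2022). On a graph, changing one edge-arm also changes the adjacent ones, and our main task is to control this side effect.

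**Combinatorial constructions.** The gcd of the degrees appears in the divisibility conditions for graph decompositions (Wilson, 1976), and it enters our bounds for the same reason. We also use the method of conditional expectations and the small sample spaces of Koller and Megiddo (1994).

## 3 Preliminaries and Notations

The graph has $n$ nodes and $m$ directed edges, with $(i,j)\in E$ if and only if $(j,i)\in E$. It has no loops or isolated nodes. Node $i$ has $d_i$ neighbors, and we set $D=\max_i d_i$ and $g=\gcd(d_1,\dots,d_n)$. The set $\mathcal X$ has $K$ elements and spans $\mathbb R^d$, with $d\ge2$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. We set $Q\odot Q'=Q\otimes Q'+Q'\otimes Q$. For arms $x,y,x_v$ we abbreviate $X=xx^\top$, $Y=yy^\top$ and $X_v=x_vx_v^\top$.

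A *schedule* is a sequence of $t$ joint arms. We view it as one assignment $v\mapsto x_v$ on the disjoint union of $t$ copies of $\mathcal G$, which has $N=mt$ edges. Sums over nodes $v$ and edges $(u,v)$ refer to this union. If $\Lambda_{xy}$ counts the edges carrying $(x,y)$, then
$$\mathbf A_t=\sum_{(u,v)}X_u\otimes X_v=\sum_{x,y}\Lambda_{xy}\,X\otimes Y .$$
We put $f=\infty$ on singular matrices. For any nonsingular design $\mathbf A=\sum_{k\le N}z_kz_k^\top$, we have $\sum_kz_k^\top\mathbf A^{-1}z_k=d^2$. Hence
$$f(\mathbf A_t)\ge f(\mathbf A_t^\star)\ge d^2/N.\tag{2}$$

Let $\Sigma(\mu)=\sum_x\mu_xX$. By Kiefer and Wolfowitz (1960), some distribution $\mu^\star$ on $\mathcal X$ satisfies $\max_xx^\top\Sigma(\mu^\star)^{-1}x=d$. The criterion is invariant under invertible linear changes of the arms, so we assume
$$\Sigma(\mu^\star)=I,\qquad\|x\|^2\le d\ \text{ on }\mathcal X,\qquad\|x\|^2=d\ \text{ on the support of }\mu^\star.$$
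As in the analysis of Rizk et al. (2021), $\mu^\star$ is taken as known. Running times count operations on real numbers.

## 4 An Arithmetic Obstruction

The matrix $\Lambda$ of a schedule has an even diagonal, since edges come in opposite pairs. Its row sums are multiples of $g$, since each is a sum of degrees. These two facts limit every strategy, including randomized and adaptive ones.

**Theorem 4.1.** *For all $d\ge2$ and $g\ge1$ there is $N_0(d,g)$ with the following property. For every graph whose degrees have gcd $g$, and every $t$ with $mt\ge N_0(d,g)$, there is a spanning set of $d+1$ arms in $\mathbb R^d$ on which every schedule satisfies*
$$f(\mathbf A_t)\ge\Big(1+\frac{d(d+g)}{10\,mt}\Big)f(\mathbf A_t^\star).$$

**Sketch of proof.** We perturb a regular simplex so that the ideal counts $N\mu^\star_x\mu^\star_y$ are almost integers. The unconstrained design then loses almost nothing to rounding. By equidistribution, these integers can be chosen to violate the divisibility conditions above, so every schedule undersamples some edge-arm. The proof is in Appendix A.

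## 5 Construction of the Design Matrix $\mathbf A_t$

### 5.1 Marginal and Interaction

To a schedule we associate
$$S=\frac{\mathbf A_t}{N},\qquad P=\frac1N\sum_vd_vX_v,\qquad B=P\otimes P,\qquad F=S-B .$$
We call $P$ the *marginal* and $F$ the *interaction*. Independent sampling makes $P-I$ and $F$ small only at the speed of the central limit theorem. For instance, on the canonical basis $f(\mathbf A_t)=1/\min_{x,y}\Lambda_{xy}$, and each count fluctuates on the scale $\sqrt t$. Beating the rate $1/\sqrt t$ therefore requires a different allocation.

### 5.2 Local Search over the Nodes

Placing a useful pair on one edge changes up to $D$ times as many adjacent edges. To make the useful change visible to a local search, we penalize the interaction. Set
$$\varepsilon=\frac{Dd^4}{N},\qquad\rho=18\min\Big(D,\frac ND\Big),\qquad C_u=\sum_{v\sim u}(X_v-P),\qquad U=\frac{d^2}{N^2}\sum_u\|C_u\|_F^2 .$$
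Our potential is
$$\Psi=-\log\det S+\rho J+\rho U,\qquad J=\operatorname{tr}(B^{-1}S)-d^2-\log\det(B^{-1}S),$$
with $\Psi=\infty$ if $S$ or $P$ is singular. The term $J$ is the usual log-determinant divergence between $S$ and $B$. The term $U$ keeps the neighborhoods representative of the whole schedule.

A *move* reassigns either one node or the two ends of one edge. We also write $F_0=\frac1N\sum_{(u,v)}(X_u-I)\otimes(X_v-I)$.

> **Algorithm 1: Penalized local search**
>
> 1. By conditional expectations, find a schedule on the support of $\mu^\star$ for which $\Phi=\rho\|F_0\|_F^2+d^2\|P-I\|_F^2+\rho U$ is at most its mean under independent sampling from $\mu^\star$.
> 2. While some move decreases $\Psi$ by more than $\varepsilon/N$, perform it.

### 5.3 Exchanges between Rounds

With more rounds, the side effects can be cancelled exactly. For a joint arm $\omega$ and an edge $e=(i,j)$, let $\omega_e(x,y)$ be $\omega$ with $x$ placed at $i$ and $y$ at $j$. A *swap* replaces two rounds as follows:
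$$\omega_e(x,y'),\ \omega_e(x',y)\quad\longrightarrow\quad\omega_e(x,y),\ \omega_e(x',y').$$
The changes on adjacent edges cancel. Thus a swap preserves the row sums of $\Lambda$, hence also $P$, and it adds exactly
$$(X-X')\odot(Y-Y')\tag{3}$$
to $NF$, whatever the degrees are.

> **Algorithm 2: Rounding by swaps**
>
> Set $\beta=t^{-1/4}$, $R=\lceil t^{1/8}\rceil$, $M=N/g$ and $\mathcal Y=\{x\in\mathcal X:\|x\|^2\ge(1-\beta)d\}$. Only arms of $\mathcal Y$ are used.
>
> 1. Choose integers $k_x\ge R+(M-K(R+1))\mu_x^\star$ with sum $M$. Write $\nu=k/M$ and $h(x)=x^\top\Sigma(\nu)^{-1}x$. While some $x,x'$ satisfy $k_{x'}>R$ and $h(x)-h(x')>2d^2/M$, transfer a unit from $k_{x'}$ to $k_x$. Then call $x$ *heavy* if $\nu_x\ge R^{-1/2}$.
> 2. Compute a pairwise independent law $\pi$ on $\mathcal Y^V$ with marginals $\nu$ and at most $(nK)^2$ atoms. Let $\omega$ be its most likely atom. Obtain $\pi'$ from $\pi$ by redrawing both ends of a uniformly random edge independently from $\nu$. Schedule each joint arm $\omega'$ for $\lfloor t\pi'(\omega')\rfloor$ rounds, and fill the remaining rounds with $\omega$.
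> 3. Fix a heavy arm $o$. By switching rounds between $\omega_e(o,o)$ and $\omega_e(x,o)$, make the row sums of $\Lambda$ equal to $gk_x$.
> 4. Fix an edge $e$. While some swap on $e$ with $x',y'$ heavy decreases $\|NF\|_F^2$ by at least $1$, perform it.

Appendix C shows how each step is carried out.

### 5.4 Convergence Analysis

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds for every graph and every arm set.*

*(a) If $mt\ge Cd^3(d+D)$, Algorithm 1 returns a schedule with*
$$f(\mathbf A_t)\le\Big(1+\frac{CDd^2}{mt}\Big)\frac{d^2}{mt}.$$

*(b) If $t\ge(nK)^C$, Algorithm 2 returns a schedule with*
$$f(\mathbf A_t)\le\Big(1+\frac{5d(d+g)}{mt}\Big)\frac{d^2}{mt}.$$

*Both algorithms are deterministic and run in time polynomial in $n$, $K$ and $t$. By (2), they achieve $\alpha\le CDd^2/(mt)$ and $\alpha\le5d(d+g)/(mt)$ respectively.*

**Sketch of proof.** For (a), we sum the local optimality conditions over moves that insert the worst pair $(x,y)$. To first order, the side effects contract $F$ and so decrease $J$, while the direct effect is amplified by $\rho$. For (b), Step 1 rounds the marginal in units of $g$, at a cost $O(dg/N)$. Step 4 rounds the interaction in units of one edge, at a cost $O(d^2/N)$. The proofs are in Appendices B and C.

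Taking a trace gives $\nu_{\min}\le L/d^2$, so (1) requires at least $2d^4\log(2d^2/\delta)$ rounds. Part (a) requires $Cd^3(d+D)/m\le Cd^4$ rounds. On a bounded-degree graph with $m\gtrsim d^4$, one round suffices.

**Corollary 5.2.** *Suppose the noises are independent and $\sigma$-sub-Gaussian, $\mathbf M_\star$ is symmetric, and the best unordered pair of node-arms beats all others by $\Delta_{\min}>0$. Let $T=\sigma^2d^2/(m\Delta_{\min}^2)$. With probability at least $1-\delta$, this pair can be identified in*
$$O\Big(1+\frac{d^3(d+D)}m+T\log\frac{K\log(e+T)}{\delta}\Big)$$
*rounds, without knowledge of $\Delta_{\min}$.*

The proof is in Appendix D. The leading factor $T$ is the same as in Rizk et al. (2021). For identification, the gain lies in the additive term, which is free of $L$ and $\nu_{\min}$.

## 6 Influence of the Graph Structure on $\alpha$

Fix a graph, $d\ge2$ and $K\ge d+1$. By Theorems 4.1 and 5.1(b), for all large $t$,
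$$\frac{d(d+g)}{10\,mt}\ \le\ \sup_{|\mathcal X|\le K}\ \min_{\text{schedules}}\ \alpha\ \le\ \frac{5\,d(d+g)}{mt}.$$

| Graph | $D$ | $g$ | Bound (1), fixed $\mathcal X$ | Theorem 5.1(a) | Optimal rate |
|---|---|---|---|---|---|
| Star | $m/2$ | $1$ | $1/\sqrt t$ | $d^2/t$ | $d^2/(mt)$ |
| Complete | $n-1$ | $n-1$ | $1/(m^{1/4}\sqrt t)$ | $d^2/(\sqrt m\,t)$ | $d(d+\sqrt m)/(mt)$ |
| Circle | $2$ | $2$ | $1/\sqrt{mt}$ | $d^2/(mt)$ | $d^2/(mt)$ |
| Matching | $1$ | $1$ | $1/\sqrt{mt}$ | $d^2/(mt)$ | $d^2/(mt)$ |

*Table 1: Order of the relative error. The column for (1) is from Rizk et al. (2021).*

At fixed $d$, Algorithm 1 squares each of the four earlier rates. Its rate is already optimal for bounded-degree graphs in every dimension, and for regular graphs in fixed dimension.

The last column changes the ranking of the graphs. All edges of a star share a node, but its leaves allow corrections of a single unit. In a complete graph, row sums can only move in steps of $n-1$. Every graph satisfies $g(g+1)\le m$, with equality for complete graphs, so these have the worst asymptotic rate for their number of edges.

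## 7 Conclusion

We determined the worst-case convergence rate of the G-allocation on every graph, up to an absolute constant, and attained it in polynomial time. Unlike independent sampling, our schedules are planned centrally for a given horizon. We did not optimize the threshold in Theorem 5.1(b), and the threshold in Theorem 4.1 is not explicit. The exact error at shorter horizons remains open, as does an extension to XY-allocations.

## Appendix A. Proof of Theorem 4.1

Indices $a,b$ range over $\{1,\dots,d+1\}$, and $\|\cdot\|_\infty$ denotes the largest absolute entry.

**The arms.** Let $\mathcal O$ be a small ball around the uniform distribution in the hyperplane $\sum_a\mu_a=1$. For $\mu\in\mathcal O$, the vector $u$ with $u_a=\sqrt{1-d\mu_a}$ has unit norm. In $u^\perp\cong\mathbb R^d$, define
$$x_a=(I-uu^\top)e_a/\sqrt{\mu_a}.$$
Then $\|x_a\|^2=d$ and $\sum_a\mu_aX_a=I$.

Put $\Gamma_{ab}=(x_a^\top x_b)^2/d^2$. This matrix is continuous in $\mu$. At the uniform distribution, $x_a^\top x_b=-1$ for $a\ne b$, so $\Gamma$ equals
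$$\Gamma_0=cI+d^{-2}\mathbf 1\mathbf 1^\top,\qquad c=1-d^{-2}\ge3/4 .$$

**Lemma A.1.** *Fix $\mathcal O$, $g$ and $\xi>0$. For every large integer $N$, there are $\mu\in\mathcal O$ and a symmetric nonnegative integer matrix $\Lambda^\circ$ with total sum $N$ such that:*

- *$\|\Lambda^\circ-N\mu\mu^\top\|_\infty\le\xi$;*
- *$\Lambda^\circ_{11}$ is odd;*
- *each of the first $d$ row sums is congruent to $\lfloor g/2\rfloor$ modulo $g$.*

*Proof.* Let $\mathcal I$ be the set of pairs $a\le b$ other than $(d+1,d+1)$. Any nontrivial integer combination $p$ of the monomials $\mu_a\mu_b$, $(a,b)\in\mathcal I$, is nonconstant on the hyperplane. Indeed $p(e_{d+1})=0$, so a constant value would be zero, and homogeneity would give $p\equiv0$.

For $\mu$ uniform on $\mathcal O$, the variable $p(\mu)$ therefore has a density. By the Riemann–Lebesgue lemma, $\mathbb E\exp(2\pi iNp(\mu)/(2g))\to0$. By Weyl's criterion, the law of $(N\mu_a\mu_b\bmod2g)_{(a,b)\in\mathcal I}$ converges to the uniform law on the torus.

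Prescribe integer residues modulo $2g$ on $\mathcal I$. Take residue $1$ at $(1,1)$, and use the residue at $(a,d+1)$ to adjust the sum of row $a\le d$. For large $N$, some $\mu\in\mathcal O$ comes within $\xi/(d+1)^2$ of all these residues. Round those entries accordingly, extend by symmetry, and let the total $N$ determine the last diagonal entry. Its error is at most $\xi$. All entries are positive for large $N$. ∎

**Every schedule has a deficit.** Take any schedule and let $Z=\Lambda-\Lambda^\circ$, with row sums $Z_a$. This is a symmetric integer matrix with total zero. Since $Z_{11}$ is odd, some entry of $Z$ is at most $-1$.

For $a\le d$, the congruence gives $Z_a\le-\lfloor g/2\rfloor$ or $Z_a\ge\lceil g/2\rceil$. If the second case holds for all $a\le d$, then $Z_{d+1}\le-d\lceil g/2\rceil$. So some row sum is at most $-\lfloor g/2\rfloor$.

Let $s=\max_{a,b}(-\Gamma_0Z\Gamma_0)_{ab}$. For all $a,b$,
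$$(\Gamma_0Z\Gamma_0)_{ab}=c^2Z_{ab}+c(Z_a+Z_b)/d^2\ge-s .$$
Summing over $b$ gives $c(1+1/d)Z_a\ge-(d+1)s$, that is, $cZ_a\ge-ds$. The row sums add to zero, so also $cZ_a\le d^2s$. Substituting back gives $c^2Z_{ab}\ge-3s$. Consequently
$$s\ge\frac{c^2}3\ge\frac3{16},\qquad s\ge\frac{c\lfloor g/2\rfloor}{d},\qquad\|Z\|_\infty\le6(d+1)^2s .$$
We have $d^2s\ge dg/4$, by the second inequality if $g\ge2$ and by the first if $g=1$. Together with $d^2s\ge3d^2/16$, this yields
$$d^2s\ge\tfrac3{28}\,d(d+g).$$

Let $Z'=\Lambda-N\mu\mu^\top$. For a constant $C_d$ depending only on $d$,
$$\|\Gamma Z'\Gamma-\Gamma_0Z\Gamma_0\|_\infty\le C_d\big(\|\Gamma-\Gamma_0\|_\infty\|Z\|_\infty+\xi\big).$$
Since $\|Z\|_\infty\le6(d+1)^2s$ and $s\ge3/16$, we can fix $\mathcal O$ and $\xi$ in terms of $d$ alone so that the right side is at most $s/100$. We also require $\xi\le\mu_a\mu_b/100$ on $\mathcal O$.

**Conclusion.** If $S$ is singular there is nothing to prove. Otherwise $S^{-1}\succeq2I-S$, so for $z=x_a\otimes x_b$,
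$$z^\top S^{-1}z\ge2d^2-z^\top Sz=d^2-\frac{d^4}N(\Gamma Z'\Gamma)_{ab}.$$
Hence
$$f(\mathbf A_t)\ge\frac{d^2}N\Big(1+\frac{0.99\,d^2s}{N}\Big)\ge\frac{d^2}N\Big(1+\frac{0.106\,d(d+g)}N\Big).$$
The unconstrained design with counts $\Lambda^\circ$ dominates $(N-\frac1{100})I$, so $f(\mathbf A^\star_t)\le d^2/(N-\frac1{100})$. Dividing and using $d(d+g)\ge6$ proves the theorem. ∎

## Appendix B. Proof of Theorem 5.1(a)

Assume $N\ge C_0d^3(d+D)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C_0$. A quantity is *small* if it can be made less than any prescribed absolute constant by increasing $C_0$. The definitions give
$$\frac{\rho d^4(N+D^2)}{N^2}\le36\varepsilon,\qquad\rho\varepsilon\le18d^4,\qquad\frac\varepsilon d\le\frac1{C_0},\qquad\frac\varepsilon\rho\le\frac1{C_0},\qquad\rho\ge18.\tag{4}$$

Let $c_{uv}=\mathbf 1_{u\sim v}-d_ud_v/N$. This symmetric matrix has zero row sums, and $C_u=\sum_vc_{uv}X_v$. Since $\sum_vd_v^2\le DN$,
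$$\sum_{u,v}c_{uv}^2\le N+D^2.\tag{5}$$

Let $\phi(r)=r-\log(1+r)$. It is nonnegative, comparable to $r^2$ near zero, and bounded below outside any neighborhood of zero. We have
$$-\log\det S=\operatorname{tr}\phi(S-I)+(d^2-\operatorname{tr}S),\qquad J=\operatorname{tr}\phi(B^{-1}F).\tag{6}$$
As $\operatorname{tr}S\le d^2$, all these terms are nonnegative, and so $\Psi\ge0$.

### B.1 The potential stays small

**Lemma B.1.** *After Step 1 of Algorithm 1, $\Psi\lesssim\varepsilon$.*

*Proof.* Under independent sampling, the matrices $X_v-I$ are independent, centered, and of squared Frobenius norm at most $d^2$. The contributions of distinct undirected edges to $F_0$ are orthogonal in expectation. Therefore
$$\mathbb E\|F_0\|_F^2\le\frac{2d^4}N,\qquad\mathbb E\|P-I\|_F^2\le\frac{Dd^2}N,\qquad\mathbb EU\le\frac{d^4(N+D^2)}{N^2}.$$
By (4), $\mathbb E\Phi\lesssim\varepsilon$. Each term in the expansion of $\Phi$ involves at most four nodes, so its conditional expectations are computable in polynomial time.

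For the resulting schedule, use the identities
$$F=F_0-(P-I)\otimes(P-I),\qquad S-I=F_0+(P-I)\odot I .$$
The norms $\|P-I\|$, $\|F\|$ and $\|S-I\|$ are small. Moreover $\|S-I\|_F^2\lesssim\varepsilon$ and $\rho\|F\|_F^2\lesssim\varepsilon+\rho\varepsilon^2/d^4\lesssim\varepsilon$. Only arms in the support of $\mu^\star$ are used, so $\operatorname{tr}S=d^2$. Now apply (6). ∎

Step 2 thus performs $O(N)$ moves, each found among $O(NK^2)$ candidates. From here on we consider the final schedule, which satisfies $\Psi\lesssim\varepsilon$.

**Lemma B.2.** *We have $\|P-I\|\le1/100$, $\|S-I\|\le1/100$ and $\rho\|F\|_F^2+\rho U\lesssim\varepsilon$. Moreover $\tau:=\operatorname{tr}(B^{-1}F)\le O(\varepsilon)$.*

*Proof.* Each nonnegative term of $\Psi$ is $O(\varepsilon)$. In particular $J\lesssim\varepsilon/\rho$ is small, so $\|B^{-1/2}FB^{-1/2}\|_F^2\lesssim\varepsilon/\rho$. With $\zeta=10^{-3}$, we may thus assume $e^{-\zeta/2}B\preceq S\preceq e^{\zeta/2}B$.

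Let $e^{\ell_1},\dots,e^{\ell_d}$ be the eigenvalues of $P$, and suppose $|\ell_1|\ge2\zeta$. For each $j$, either $|\ell_1+\ell_j|\ge\zeta$ or $|2\ell_j|\ge\zeta$. So $B$ has $d$ eigenvalues whose logarithms have absolute value at least $\zeta$. By the min–max principle, the same holds for $S$ with $\zeta/2$. Then $\operatorname{tr}\phi(S-I)\gtrsim d$, which is impossible because $\varepsilon/d$ is small. Hence all $|\ell_j|<2\zeta$, and both spectral bounds follow.

We deduce $\|F\|_F^2\lesssim\varepsilon/\rho$ and $\|S-I\|_F^2\lesssim\varepsilon$, and so $\|B^{-1}-I\|_F^2\lesssim\varepsilon$. By Cauchy–Schwarz, $\tau\le\operatorname{tr}F+O(\varepsilon)$. Finally, $\operatorname{tr}S\le d\operatorname{tr}P$ gives
$$\operatorname{tr}F=\operatorname{tr}S-(\operatorname{tr}P)^2\le\operatorname{tr}S-\frac{(\operatorname{tr}S)^2}{d^2}\le d^2-\operatorname{tr}S\lesssim\varepsilon.\qquad∎$$

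### B.2 The effect of one move

Regard $\Theta=-\log\det S+\rho J$ as a function of $(F,P)$. With $\dot B=\dot P\odot P$ and $\dot S=\dot F+\dot B$, its differential is
$$\mathrm d\Theta[\dot F,\dot P]=-\langle S^{-1},\dot S\rangle+\rho\langle B^{-1}-S^{-1},\dot S\rangle+\rho\langle B^{-1}-B^{-1}SB^{-1},\dot B\rangle.\tag{7}$$

Consider a move on a node set $W$ that adds $\Delta_v$ to $X_v$ for $v\in W$. Define
$$\dot P=\frac1N\sum_{v\in W}d_v\Delta_v,\qquad\dot C_u=\sum_{v\in W}c_{uv}\Delta_v,\qquad\dot F=\frac1N\sum_{v\in W}\Delta_v\odot C_v+\frac1N\Delta_{v_1}\odot\Delta_{v_2},$$
where the last term is present only when $W$ is an edge $\{v_1,v_2\}$. Expanding the definitions shows that the exact increments of $P$, $C_u$ and $F$ are $\dot P$, $\dot C_u$ and $G=\dot F-\dot P\otimes\dot P$.

Put
$$\theta_v=N^{-2}\Big(\rho d^2\|C_v\|_F^2+\rho d^4+d^4d_v^2+\rho d^4\sum_uc_{uv}^2\Big).$$
There are at most $N$ nodes. By (4), (5) and Lemma B.2, $\sum_v\theta_v\lesssim\varepsilon$.

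**Lemma B.3.** *The move increases $\Psi$ by at most*
$$\mathrm d\Theta[\dot F,\dot P]+\frac{2\rho d^2}{N^2}\sum_u\langle C_u,\dot C_u\rangle+O\Big(\sum_{v\in W}\theta_v\Big).$$

*Proof.* Since $\|\Delta_v\|_F^2\le2d^2$,
$$\rho\|\dot F\|_F^2+d^2\|\dot P\|_F^2+\frac{\rho d^2}{N^2}\sum_u\|\dot C_u\|_F^2\lesssim\sum_{v\in W}\theta_v\lesssim\varepsilon.\tag{8}$$
This bounds the quadratic part of the increment of $\rho U$. With (4), it also shows that $\|\dot F\|_F$ and $\|\dot P\|_F$ are small and that $\rho\|\dot P\|_F^2\lesssim d^2$. Hence $\rho\|G\|_F^2\lesssim\sum_{v\in W}\theta_v$.

Follow the segment $(F_s,P_s)=(F+sG,P+s\dot P)$ for $s\in[0,1]$. Along it, $\|F_s\|_F$ is small, and $B_s$ and $S_s$ stay within $1/10$ of $I$ in spectral norm. Primes denote derivatives in $s$.

We have $S_s'=G+\dot P\odot P_s$ and $S_s''=2\dot P\otimes\dot P$. The trace norm of $\dot P\otimes\dot P$ is at most $d\|\dot P\|_F^2$. Therefore
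$$|(\log\det S_s)''|\lesssim\|G\|_F^2+d\|\dot P\|_F^2 .$$

Next let $Q=B_s^{-1}F_s$, so that $J_s=\sum_{k\ge2}(-1)^k\operatorname{tr}(Q^k)/k$. Differentiating term by term gives $|J_s''|\lesssim\|Q'\|_F^2+\|Q\|_F\|Q''\|_F$, where
$$\|Q'\|_F\lesssim\|G\|_F+\|F_s\|_F\|\dot P\|,\qquad\|Q''\|_F\lesssim\|G\|_F\|\dot P\|+\|F_s\|_F\|\dot P\|^2 .$$
Thus $|J_s''|\lesssim\|G\|_F^2+\|F\|_F^2\|\dot P\|^2$. Since $\rho\|F\|_F^2\lesssim\varepsilon\le d$, Taylor's formula and (8) show that the increment of $\Theta$ is $\mathrm d\Theta[G,\dot P]+O(\sum_{v\in W}\theta_v)$.

It remains to replace $G$ by $\dot F$. By (7), Lemma B.2 and (4),
$$|\mathrm d\Theta[\dot P\otimes\dot P,0]|\lesssim(d+\rho\|F\|_F)\|\dot P\|_F^2\lesssim(d+\sqrt{\rho\varepsilon})\|\dot P\|_F^2\lesssim d^2\|\dot P\|_F^2 ,$$
and (8) applies once more. ∎

### B.3 Averaging over moves

For $x,y\in\mathcal X$, define
$$q(x,y)=\langle S^{-1},X\otimes Y\rangle,\qquad\bar q(x)=\langle S^{-1},X\otimes P\rangle,\qquad h(x)=x^\top P^{-1}x,$$
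$$\gamma=q(x,y)-d^2,\qquad\gamma_x=\bar q(x)-d^2,\qquad\kappa_x=h(x)-d,$$
$$w_x=\langle S^{-1}-2B^{-1}+B^{-1}SB^{-1},\,X\otimes P\rangle .$$
Since $f(\mathbf A_t)=\max q/N$ and $\varepsilon/d^2=Dd^2/N$, our goal is $\gamma\le O(\varepsilon)$.

Let $\hat S=B^{-1/2}SB^{-1/2}$ and $Z=B^{-1/2}(x\otimes P^{1/2})$. Then $\|Z\|_F^2=d\,h(x)$ and $\|\hat S^{-1/2}Z\|_F^2=\bar q(x)$, while
$$w_x=\|(\hat S^{-1/2}-\hat S^{1/2})Z\|_F^2\ge\|(\hat S^{-1/2}-I)Z\|_F^2 .$$
Thus $w_x\ge0$, and the triangle inequality gives
$$\big|\sqrt{\bar q(x)}-\sqrt{d\,h(x)}\big|\le\sqrt{w_x}.\tag{9}$$

Both $S$ and $B$ are invariant under exchanging the two tensor factors. Substitution in (7) therefore gives
$$\mathrm d\Theta[-2F,\,X-P]=-2(\gamma_x+\rho w_x),\tag{10}$$
$$\mathrm d\Theta[(X-P)\odot(Y-P)+2F,\,0]=-2(1+\rho)(\gamma-\gamma_x-\gamma_y)+2\rho(\kappa_x\kappa_y+\tau).\tag{11}$$
In (10) we have $\dot B=X\odot P-2B$ and $\dot S=X\odot P-2S$. In (11) we have $\dot B=0$ and $\dot S=X\odot Y-(X+Y)\odot P+2S$.

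**Node moves.** Sum Lemma B.3 over the moves $x_v\leftarrow x$, one for each $v$. We have $\sum_vC_v=0$ and $N^{-1}\sum_vX_v\otimes C_v=F$, so
$$\sum\dot P=X-P,\qquad\sum\dot F=-2F,\qquad\sum\dot C_u=-C_u .$$
The terms involving $\dot C_u$ total $-2\rho U\le0$. There are at most $N$ moves, and none decreases $\Psi$ by more than $\varepsilon/N$. By (10),
$$\gamma_x+\rho w_x\le O(\varepsilon)\qquad\text{for every }x\in\mathcal X.\tag{12}$$

**The case $D^2>N$.** Here $\|F\|_F\lesssim\sqrt{\varepsilon/\rho}\le\varepsilon/d^2$. So $S$ and $B$ agree up to factors $1+O(\varepsilon/d^2)$ in the semidefinite order. Then (12) gives $d\,h(x)\le d^2+O(\varepsilon)$, and
$$q(x,y)\le\big(1+O(\varepsilon/d^2)\big)\,h(x)h(y)\le d^2+O(\varepsilon).$$

**The case $D^2\le N$.** Now $\rho=18D$. Let $(x,y)$ maximize $q$, and consider the following family of moves:

- for each directed edge $(u,v)$, the move $(x_u,x_v)\leftarrow(x,y)$;
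- for each node $v$, $9D-d_v$ copies of $x_v\leftarrow x$, and as many copies of $x_v\leftarrow y$.

Every node receives each of $x$ and $y$ exactly $9D$ times. Summing over the family,
$$\sum\dot P=9D(X+Y-2P),\qquad\sum\dot C_u=-18D\,C_u,$$
$$\sum\dot F=-36D\,F+(X-P)\odot(Y-P)+2F .$$
The family has $O(DN)$ members, and its remainders in Lemma B.3 total $O(D\varepsilon)$. The stopping rule, (10) and (11) give
$$(1+\rho)\gamma\le(1+9D)(\gamma_x+\gamma_y)-9D\rho(w_x+w_y)+\rho(\kappa_x\kappa_y+\tau)+O(D\varepsilon).\tag{13}$$

By (2), $q(x,y)\ge d^2$. Lemma B.2 then forces $\|x\|^2,\|y\|^2\ge0.99d$. So $\bar q(x)$ and $d\,h(x)$ lie in $[0.9d^2,1.1d^2]$, and likewise for $y$. By (9), $|\gamma_x-d\kappa_x|\le3d\sqrt{w_x}$. Hence
$$\kappa_x^2\le\frac{2\gamma_x^2}{d^2}+18w_x\le\frac{|\gamma_x|}5+18w_x,\qquad\text{and so}\qquad\kappa_x\kappa_y\le\frac{|\gamma_x|+|\gamma_y|}{10}+9(w_x+w_y).$$
Insert this and $\tau\le O(\varepsilon)$ into (13). The terms in $w$ have a nonpositive total, which leaves
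$$(1+18D)\gamma\le\sum_{z=x,y}\big[(1+9D)\gamma_z+1.8D|\gamma_z|\big]+O(D\varepsilon).$$
A bracket is nonpositive if $\gamma_z\le0$, and is $O(D\varepsilon)$ otherwise by (12). Therefore $\gamma\le O(\varepsilon)$. ∎

## Appendix C. Proof of Theorem 5.1(b)

Here $\mathrm{poly}$ denotes a quantity at most $(nK)^c$, and $o(1)$ a quantity of absolute value at most $(nK)^ct^{-1/c}$, for some absolute constant $c$. In particular $d,g,m\le\mathrm{poly}$, and bounds written $\mathrm{poly}$ do not depend on $t$. When $t\ge(nK)^C$ with $C$ large, each of the finitely many $o(1)$ terms below is as small as we need. Note that $M$ is an integer and $t\le M\le mt$.

**Step 1: the marginal.** The integers $R+\lceil(M-K(R+1))\mu^\star_x\rceil$, $x\in\mathcal Y$, sum to at most $M$, so an initial $k$ exists. Write $P=\Sigma(\nu)$; Step 3 will make this the marginal of the schedule.

Since $\mathcal Y$ contains the support of $\mu^\star$, initially $P\succeq(1-K(R+1)/M)I$. Thus $-\log\det P\le\mathrm{poly}\cdot t^{-7/8}$. Because $\operatorname{tr}P\le d$, we always have $\operatorname{tr}\phi(P-I)\le-\log\det P$. As long as $\det P$ has not decreased, it follows that
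$$\|P-I\|_F\le\mathrm{poly}\cdot t^{-7/16}=o(1)\,\beta,\qquad|h(x)-d|\le2\beta d\quad(x\in\mathcal Y).\tag{14}$$
A transfer multiplies $\det P$ by
$$\Big(1+\frac{h(x)}M\Big)\Big(1-\frac{h(x')}M\Big)+\frac{(x^\top P^{-1}x')^2}{M^2}\ge1+\frac{d^2}{2M^2}.$$
So (14) persists. Since $\det P\le1$, there are $O(M^2)$ transfers.

At the end, let $H=\max_{\mathcal Y}h$. Arms with $k_x>R$ have $h(x)\ge H-2d^2/M$. The others have total weight at most $KR/M$ and satisfy $h(x)\ge H-4\beta d$. Hence
$$d=\sum_x\nu_xh(x)\ge H-\frac{2d^2+4KR\beta d}{M}.$$
Since $R\beta=o(1)$ and $M=N/g$,
$$H^2\le d^2+\frac{4d^3g+o(1)}N.\tag{15}$$
The arms that are not heavy have total weight at most $KR^{-1/2}=o(1)$. In particular, heavy arms exist.

**Step 2: a first schedule.** We build $\pi$ one node at a time, following Koller and Megiddo (1994). Take the product of the current law with $\nu$. On the resulting support, pass to a basic feasible solution of the linear equations that prescribe all marginals of one and two coordinates. There are at most $(nK)^2$ equations, so at most $(nK)^2$ atoms remain.

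The law $\pi'$ is also pairwise independent with marginals $\nu$, and it has $\mathrm{poly}$ atoms. Rounding its weights therefore gives
$$\sum_{x,y}|\Lambda_{xy}-N\nu_x\nu_y|\le\mathrm{poly}.\tag{16}$$
Moreover $\pi'(\omega_e(x,y))\ge\nu_x\nu_y/(m(nK)^2)$ for every edge $e$. Every $\nu_x$ is at least $R/M$. So if $x$ or $y$ is heavy, the schedule contains at least
$$t^{1/16}/\mathrm{poly}-1\tag{17}$$
copies of $\omega_e(x,y)$. Steps 3 and 4 remove only rounds of this kind, and we show below that they remove only $\mathrm{poly}$ many. For large $C$, (17) guarantees that the required rounds are always available.

**Step 3: the row sums.** Write $g=\sum_ia_id_i$ with integers $a_i$. By reducing $a_2,\dots,a_n$ modulo $d_1$ and adjusting $a_1$, we may assume $\sum_i|a_i|\le\mathrm{poly}$.

For $e=(i,j)$, switching a round from $\omega_e(o,o)$ to $\omega_e(x,o)$ transfers $d_i$ from the row sum of $o$ to that of $x$. It changes no other row sum, and the reverse switch does the opposite. So $\mathrm{poly}$ switches transfer $\pm g$.

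By (16), each row sum differs from its target $gk_x=N\nu_x$ by a multiple of $g$ of size at most $\mathrm{poly}$. Hence $\mathrm{poly}$ switches correct all rows other than $o$. Row $o$ is then correct too, since both totals equal $N$. The schedule now has marginal $P$, and (16) still holds. In particular,
$$NF=\sum_{x,y}(\Lambda_{xy}-N\nu_x\nu_y)\,X\otimes Y,\qquad\|NF\|_F\le\mathrm{poly}.$$

**Step 4: the interaction.** Each swap lowers $\|NF\|_F^2$ by at least $1$, so there are at most $\mathrm{poly}$ swaps. The row sums are preserved and (16) remains true. All four steps therefore take polynomial time.

The matrix (3) has squared Frobenius norm at most $16d^4$. At termination, for all $x,y\in\mathcal Y$ and all heavy $x',y'$,
$$4\,\langle NF,(X-X')\otimes(Y-Y')\rangle+16d^4>-1 .$$
Average over independent $x',y'$ drawn from $\nu$ conditioned on being heavy. The mean of $X'$ is within $o(1)$ of $P$, hence of $I$. This gives
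$$\langle NF,(X-I)\otimes(Y-I)\rangle\ge-4d^4-\tfrac14-o(1).$$

The rows of $\Lambda-N\nu\nu^\top$ sum to zero. So for any matrix $Q$ with $\|Q\|\le d$,
$$\langle NF,Q\otimes I\rangle=\sum_{a,b\in\mathcal Y}(\Lambda_{ab}-N\nu_a\nu_b)\,(a^\top Qa)\,(\|b\|^2-d).$$
By (16) and the definition of $\mathcal Y$, this has absolute value at most $\mathrm{poly}\cdot\beta=o(1)$. The same holds for $I\otimes Q$. Therefore
$$\langle NF,X\otimes Y\rangle\ge-4d^4-\tfrac14-o(1)\qquad(x,y\in\mathcal Y).\tag{18}$$

**Conclusion.** By (14) and $\|NF\|_F\le\mathrm{poly}$, both $\|B-I\|$ and $\|S-I\|$ are $o(1)\,\beta$. If $x$ or $y$ lies outside $\mathcal Y$, then
$$\langle S^{-1},X\otimes Y\rangle\le(1-\beta)d^2\|S^{-1}\|\le d^2 .$$
Otherwise, the identity $S^{-1}=B^{-1}-B^{-1}FS^{-1}$ shows that $\|S^{-1}-B^{-1}+F\|=o(1)/N$. By (15) and (18),
$$\langle S^{-1},X\otimes Y\rangle\le d^2+\frac{4d^3g+4d^4+\frac14+o(1)}N\le d^2\Big(1+\frac{5d(d+g)}N\Big).$$
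Dividing by $N$ proves the claim. ∎

## Appendix D. Proof of Corollary 5.2

Let $t_1=\lceil Cd^3(d+D)/m\rceil$ and $t_\ell=2^{\ell-1}t_1$. In phase $\ell$, play the schedule of Algorithm 1 for horizon $t_\ell$, and compute the least squares estimate from that phase alone. Theorem 5.1(a) gives $f(\mathbf A_{t_\ell})\le2d^2/(mt_\ell)$.

The schedule is deterministic, so each prediction error is sub-Gaussian with variance proxy $\sigma^2f(\mathbf A_{t_\ell})$. Set
$$b_\ell^2=\frac{4\sigma^2d^2}{mt_\ell}\log\frac{4\ell^2K^2}\delta .$$
A given error exceeds $b_\ell$ in absolute value with probability at most $\delta/(2\ell^2K^2)$. By a union bound, with probability at least $1-\delta$ this happens for no pair and no phase.

Represent each unordered pair by one fixed ordering. Stop when one pair leads all others by more than $2b_\ell$, and return it. On the event above, the answer is correct. Stopping occurs at the latest when $4b_\ell<\Delta_{\min}$, that is, when $t_\ell>64T\log(4\ell^2K^2/\delta)$.

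If the last phase is $\ell=1$, the procedure uses $t_1$ rounds. Otherwise
$$2^{\ell-2}\le t_{\ell-1}\le64T\log(4\ell^2K^2/\delta),$$
so $\ell=O(\log(e+T)+\log\log(4K/\delta))$. The total number of rounds is then at most $4t_{\ell-1}=O\big(T\log(K\log(e+T)/\delta)\big)$. ∎
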